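# When Does Getting More Specific Come to an End?

Claude

*Autonomous unpublished manuscript*

### Well-Foundedness of Specificity on the Finite Arguments of Monadic Specifications

**Abstract.** Wirth and Stolzenburg found that Poole's specificity relation is not transitive, and replaced it with a quasi-ordering CP. They noted that CP is well-founded if only finitely many literals are strictly derivable. A single function symbol for time can destroy this hypothesis, and we ask what happens then. We consider finite arguments over monadic specifications, in which all symbols are at most unary and each rule has at most one variable. Here, well-foundedness of CP is EXPSPACE-complete with one function symbol and 2EXPTIME-complete with two or more. With one function symbol, its ordinal height stays below ω^ω, and the exponent of ω is doubly exponential in the worst case. For the versions P2 and P3 of Poole's relation, well-foundedness is Π¹₁-complete and the heights are unbounded among the computable ordinals. This holds even with one function symbol, no negation, and only four strictly derivable literals.

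## 1 Introduction

People settle conflicts between defeasible arguments by preferring the more specific one. For this policy to single out best arguments, two things are needed:

1. Comparisons can be chained.
2. A chain of ever more specific arguments comes to an end.

The formal notion of specificity goes back to [Poole, 1985] and was developed in [Simari & Loui, 1992] and [Stolzenburg &al., 2003]. The first point was examined in [Wirth & Stolzenburg, 2013], cited below as [WS]; see also their journal version [2016]. They showed that Poole's relation is not transitive, neither in its standard version P2 nor in their improved version P3. They then introduced a transitive relation CP.

On the second point we know of just one statement, Corollary 5.14 of [WS]: CP is well-founded if the strict theory is finite. Specifications about time or actions usually have an infinite strict theory. So we ask:

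> *Can we tell from a specification whether its arguments can get more specific forever? Does the step from Poole's relation to CP make a difference here?*

For the finite arguments of monadic specifications, the answer is as follows.

| | CP | P2 and P3 |
|---|---|---|
| Well-foundedness, one function symbol | EXPSPACE-complete | Π¹₁-complete |
| Well-foundedness, two or more | 2EXPTIME-complete | Π¹₁-complete |
| Supremum of heights, one function symbol | ω^ω | ω₁^CK |

Here ω₁^CK is the first non-computable ordinal. The table also holds for minimal arguments.

The closest earlier work outside argumentation concerns relations recognized by finite automata. For transitive ones, the existence of infinite chains is decidable [To & Libkin, 2008; Bergsträßer &al., 2022]. On words, well-founded automatic orderings have heights below ω^ω, whereas general well-founded automatic relations have heights unbounded below ω₁^CK [Delhommé, 2004; Khoussainov & Minnes, 2009].

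Our upper bounds apply this work and [Vardi, 1998]. Our main task is to show that specificity attains these bounds. The difficulty is that every derivable literal is the conclusion of some argument, and every argument can be padded with further rules. A construction must keep all these unintended arguments from forming descending chains.

After fixing notation in §2, we explain our restrictions in §3. We treat CP in §4 and Poole's relations in §5, and conclude with §6.

## 2 Basic Notions and Notation

### 2.1 Specifications and Arguments

A *rule* is a literal, possibly with a conjunction of literals as its condition. For a set M of rules, 𝔗(M) is the set of ground literals obtained by forward chaining with ground instances of M. A negated predicate is treated like a new predicate.

A *specification* consists of finite sets Π^F of facts, Π^G of general rules (written with ⇐), and Δ of defeasible rules (written with ←). We put Π := Π^F ∪ Π^G. As in [WS], facts may contain variables. We consider ground conclusions only.

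**Definition 2.1 (Argument).** (A, L) is an *argument* if A is a set of ground instances of rules from Δ and L ∈ 𝔗(A ∪ Π). It is *finite* if A is finite. It is *minimal* if no proper subset of A gives an argument for L.

Minimal arguments are finite.

**Definition 2.2 (Monadic, Temporal).** A specification is *monadic* if

- its terms are built from a constant 0 and unary function symbols f₁, …, f_d, where d ≥ 1,
- its predicates have arity at most 1, and
- each rule contains at most one variable.

It is *temporal* if moreover d = 1. We then write s for f₁ and k for s^k(0).

Terms stand for points in time or for sequences of actions, as in the deductive databases of [Chomicki & Imieliński, 1993]. We identify ground terms with the nodes of the infinite d-ary tree, where f_j(w) is the j-th child of w.

### 2.2 The Specificity Relations

The following are Definitions 5.1, 5.3, 5.5 and 5.11 of [WS]. Only the word "witness" is ours.

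**Definition 2.3 (Activation Set, Witness).** A set H of ground literals is

- a *simplified activation set* for (A, L) if L ∈ 𝔗(H ∪ A ∪ Π^G);
- an *activation set* for (A, L) if L ∈ 𝔗(𝔗(H ∪ A ∪ Π^G) ∪ Π);
- a *witness* for (A, L) if H ⊆ 𝔗(Π ∪ Δ) and H is a simplified activation set for (A, L), but not for (∅, L).

**Definition 2.4 (P2, P3, CP).** Let X = (A, L) and Y = (A′, L′) be arguments.

- X ≲_P2 Y if every witness for X is a simplified activation set for Y.
- X ≲_P3 Y if X ≲_P2 Y, and L′ ∈ 𝔗(Π) implies L ∈ 𝔗(Π).
- X ≲_CP Y if L ∈ 𝔗(Π), or if L′ ∉ 𝔗(Π) and every activation set H ⊆ 𝔗(Π) for X is one for Y.

In each case, X < Y means X ≲ Y and not Y ≲ X, and X ≈ Y means that both hold. The smaller argument is the more specific one. By Theorem 5.13 of [WS], ≲_CP is a quasi-ordering, so <_CP is transitive.

### 2.3 Well-Foundedness and Height

A relation < is *well-founded* if there is no infinite chain X₀ > X₁ > ⋯. The *rank* of X is then sup{rank(Y)+1 | Y < X}. The *height* of < is the supremum of rank(X)+1 over all X.

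Whether a computable linear ordering of ℕ is well-founded is a Π¹₁-complete question [Rogers, 1967].

### 2.4 Automata

An automaton recognizes a binary relation on finite words or trees by reading the *convolution* v⊗u. This is the superposition of v and u, with □ for missing labels. An *infinite clique* of a relation is a sequence of distinct elements in which every element is related to all later ones. We use three published results.

**(A1)** [Vardi, 1998] A two-way alternating parity automaton of size n on labelings of the infinite d-ary tree can be converted into an equivalent nondeterministic top-down parity automaton with 2^poly(n) states and poly(n) priorities. Here n bounds d and the numbers of states and priorities. For an alphabet of size 2^poly(n), the conversion takes time 2^poly(n).

**(A2)** [Bergsträßer &al., 2022, Theorems 2.2 and 2.3] The existence of an infinite clique is decidable in NL for relations given by word automata. It is decidable in P for relations given by deterministic bottom-up tree automata.

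**(A3)** [Khoussainov & Minnes, 2009, Corollary 3.4] If a well-founded ordering of height ω^k is divided into finitely many parts, then one part has height ω^k.

## 3 Toward a Sensible Question on Well-Foundedness

### 3.1 Both Answers Occur

**Example 3.1 (An Endless Dispute).** Let Π^F := {heard(x)} and Π^G := ∅, and let Δ consist of

> pro(0) ← heard(0),
> con(s(x)) ← pro(x) ∧ heard(s(x)),
> pro(s(x)) ← con(x) ∧ heard(s(x)),
> guilty ← pro(x),
> ¬guilty ← con(x).

Let X_k be the minimal argument that reaches a verdict at time k. A subset of 𝔗(Π) is an activation set for X_k exactly if it contains heard(0), …, heard(k). Thus X₀ >_CP X₁ >_CP ⋯, and the verdict changes at every step.

**Example 3.2 (A Well-Founded Infinite Case).** Let

> Π^F := {within(0)},
> Π^G := {within(s(x)) ⇐ within(x)},
> Δ := {fresh ← within(x)}.

The finite arguments for fresh are compared by the largest numeral they use. So <_CP is well-founded on finite arguments and has height ω.

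### 3.2 Why Finite Arguments?

In [WS], arguments may be infinite. Take Π^F := {p(x)}, Π^G := ∅ and Δ := {g ← p(x)}. The arguments for g are ordered by inclusion of their rule sets, so discarding superfluous rules one at a time gives an infinite descent. Such a descent says nothing about arguments that anyone could put forward. Moreover, every argument contains a minimal one that is at least as specific [WS, Corollaries 5.7 and 5.12].

### 3.3 Why Monadic Specifications?

Without a restriction, even CP can imitate any computable linear ordering ≺ of ℕ. Let Π^G contain Horn rules that derive less(j, k) exactly for j ≺ k [Šebelík & Štěpánek, 1982], together with

> p(y) ⇐ p(x) ∧ less(x, y).

Keep Π^F and Δ from §3.2. The finite arguments for g are now compared by the ≺-greatest numeral they use. Hence well-foundedness of <_CP is Π¹₁-hard for unrestricted specifications.

## 4 Well-Foundedness of the Specificity Ordering CP

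### 4.1 From Specifications to Automata

**Lemma 4.1.** *The finite arguments of a monadic specification of size n can be coded by finite trees (words, if d = 1) such that <_CP is recognized by a deterministic automaton with 2^(2^poly(n)) states. The automaton reads words from left to right and trees bottom-up. It can be written out using work space 2^poly(n).*

*The same holds for <_P2 and <_P3, and for the restrictions of all three relations to minimal arguments.*

**Proof of Lemma 4.1.** We treat a nullary atom p as p(0).

*Codes.* We label nodes with sets of new input predicates. The label In_ρ at w says that A contains the instance of ρ ∈ Δ for x := w. For ground ρ we use w = 0. Exactly one label Con_P occurs, and its node w determines the conclusion P(w). An argument may have several codes, which affects neither well-foundedness nor height.

*Derivability.* Fix a set of monadic rules and an atom p(0). Derivability of p(0) from the rules and the input labels is described by the following game.

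At a position P(w), the prover wins if this is an input atom. Otherwise she picks a rule with head predicate P and walks to the node that instantiates its variable:

- If the variable occurs in the head, she walks up along the head's term and checks its function symbols.
- If not, she checks the head's ground term on the way to the root, and then walks down to a node of her choice.

The refuter picks a literal of the condition, and loses if there is none. The play walks to the argument of that literal, via the root if the literal is ground. The prover loses infinite plays.

This game is a two-way alternating automaton with polynomially many states. It needs to know the child number of each node, which the top-down automaton from (A1) can supply itself. Boolean combinations of such automata again have polynomially many states.

*Activation.* Add input predicates Hyp_P, and let H be the set of those P(w) ∈ 𝔗(Π) for which Hyp_P labels w. Take three copies P⁰, P¹, P² of each predicate, and the following monadic rules:

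- a copy of Π with superscript 0;
- P¹(x) ⇐ Hyp_P(x) ∧ P⁰(x);
- a copy of Π^G ∪ Δ with superscript 1, where each ρ ∈ Δ gets the additional condition In_ρ(x), or In_ρ(0) if ρ is ground;
- P²(x) ⇐ P¹(x), and a copy of Π with superscript 2;
- act ⇐ Con_P(x) ∧ P²(x).

Then act is derivable exactly if H is an activation set for the coded pair. "L ∈ 𝔗(Π)" and "(A, L) is an argument" are derivability statements in the same way.

*Comparison.* For arguments X and Y, the failure of X ≲_CP Y says that some Hyp-labeling satisfies a Boolean combination of these statements. Apply (A1) and project the Hyp-labels away. This gives a nondeterministic automaton with 2^poly(n) states.

The remaining labels are empty outside a finite tree. The states that accept the empty labeling are found by solving a parity game with 2^poly(n) positions and poly(n) priorities, in time 2^poly(n). Admitting these states at the frontier gives an automaton on finite trees.

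The set of codes of arguments has such an automaton as well. Now <_CP is a Boolean combination of four conditions with nondeterministic automata of exponential size. The subset construction gives the required automaton, and each of its states fits into exponential space.

For P2 and P3, use copies of the predicates for 𝔗(Π ∪ Δ), 𝔗(H ∪ A ∪ Π^G) and 𝔗(H ∪ Π^G). For minimal arguments, add an automaton that guesses an In-label whose deletion leaves an argument, and complement it in the subset construction. **Q.e.d. (Lemma 4.1)**

The next lemma is the decomposition argument of [Delhommé, 2004] and [Khoussainov & Minnes, 2009], with the states counted.

**Lemma 4.2.** *If a transitive well-founded relation < on words is recognized by a deterministic automaton with N states, then its height is at most ω^(N²+1).*

**Proof of Lemma 4.2.** Otherwise there is a word u_k of rank ω^k for each k = 1, …, N²+1. The set of words below u_k has height ω^k. Divide it into the finitely many words shorter than u_k and the parts {pw | pw < u_k}, one for each p with |p| = |u_k|. By (A3), the part of some p has height ω^k.

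The state reached on p⊗u_k determines which w occur in this part. The state reached on p⊗p determines how they are ordered. So this pair of states determines k, although there are only N² pairs. **Q.e.d. (Lemma 4.2)**

### 4.2 From Automata to Specifications

For matching lower bounds, we exploit the quantification over activation sets. It lets a small specification inspect all markings of a tree.

Let Γ be an alphabet whose letters have arities between 0 and d. In a *Γ-tree*, which is always finite, each node has as many children as the arity of its label prescribes. A *marking* assigns 0 or 1 to each node.

**Definition 4.3 (Test, Faulty, Sound).** A *test* is a non-empty list of nondeterministic top-down automata on marked Γ-trees. It *catches* a marked tree if all of its automata accept it. Given finitely many tests, a Γ-tree is *faulty* if some test catches some marking of it. Otherwise it is *sound*.

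**Example 4.4 (Embedding a Quasi-Ordering).** Let finitely many tests be given. Let ≼ be a quasi-ordering on the Γ-trees, given by a nondeterministic top-down automaton 𝔄 for {v⊗u | v ≼ u}. We assume that the automata have disjoint state sets and one initial state each.

Let a, a′ range over Γ and μ over {0, 1}. Put

> Π^F := { t, V_a(x), W_{a,μ}(x) },
> Δ := { U_a(x) ← t, g ← ok }.

The general rules are the following.

1. T(x) ⇐ U_a(x) ∧ T(f₁(x)) ∧ ⋯ ∧ T(f_k(x)), where k is the arity of a.
2. For each transition of 𝔄 from q on (c, a) to q₁, …, q_k:

   S_q(x) ⇐ T(0) ∧ V_c(x) ∧ U_a(x) ∧ ⋀_j S_{q_j}(f_j(x)).

   Here c or a may be □, in which case its conjunct is omitted. We add ok ⇐ S_q(0) for the initial state q.
3. For each transition of a test automaton from q on (a, μ) to q₁, …, q_k:

   E_q(x) ⇐ U_a(x) ∧ W_{a,μ}(x) ∧ ⋀_j E_{q_j}(f_j(x)).

   For each test we add ok ⇐ ⋀_q E_q(0), where q ranges over its initial states.
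4. ok ⇐ T(0) ∧ W_{a,0}(x) ∧ W_{a,1}(x).
5. ok ⇐ U_a(x) ∧ U_{a′}(x), for a ≠ a′.

For a Γ-tree u, let U(u) := {U_{u(w)}(w) | w is a node of u}. Define V(u), and W(u, m) for a marking m, in the same way. Let X_u be the argument for g whose rules are g ← ok and the instances with heads in U(u).

**Lemma 4.5.** *The specification of Example 4.4 is monadic and is computable in polynomial time. Moreover:*

*(a) Every X_u is a minimal argument.*

*(b) If u is sound, then X_u ≲_CP X_v holds exactly if u ≼ v.*

*(c) If the strict part of ≼ is well-founded on the sound trees, then <_CP is well-founded on all finite arguments.*

**Proof of Lemma 4.5.** The first sentence is clear. No general rule applies without a U-atom, so 𝔗(Π) consists of the instances of the facts.

For a finite argument (A, L), let B be the set of U-atoms among the heads in A. We say that B *clashes* if it gives two labels to one node. If B does not clash, it includes U(u) for at most one tree u, because the labels determine the shape.

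The rules 1–4 derive ok only if B includes some U(u). Conversely, ok then follows from Π and B by rule 4. A proper subset of U(u) neither clashes nor includes any U(v). This proves (a).

Every finite argument is of one of three kinds. In what follows, H ranges over the subsets of 𝔗(Π).

*Kind 1: L ∈ 𝔗(Π).* Such an argument is ≲_CP every argument. All other arguments need t in their activation sets, since no defeasible rule applies without it.

*Kind 2: L ∉ 𝔗(Π), and L ≠ g or B clashes.* Every H containing t is an activation set. For L = g this follows from rule 5. For L ≠ g we have L ∈ 𝔗(B ∪ Π), since g occurs in no condition, and Definition 2.3 makes all of Π available once B is derived. So every argument is ≲_CP every argument of this kind.

*Kind 3: L = g and B does not clash.* Then A contains g ← ok, and B includes U(u) for a unique u. Derivations of S- and E-atoms correspond to runs of the automata. Hence H is an activation set exactly if t ∈ H and one of the following holds:

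- (i) V(v) ⊆ H for some v ≼ u.
- (ii) H contains both W_{a,0}(w) and W_{a,1}(w) for some a and w.
- (iii) W(u, m) ⊆ H for a marking m of u that is caught by some test.

To see that (iii) covers rule 3, note that if (ii) fails, all automata of a test must read the same marking of u. The three conditions depend only on u, so the argument is ≈_CP X_u.

If u is sound, (iii) never holds. Then u ≼ v implies X_u ≲_CP X_v. The converse follows by considering H = {t} ∪ V(u). This proves (b).

If u is faulty with a caught marking m, then {t} ∪ W(u, m) is an activation set for X_u and for no other X_v. So X_u is not properly more specific than any X_v.

Now consider an infinite descending chain. No member is of Kind 1, and only the first can be of Kind 2. From the third member on, all members are therefore equivalent to arguments X_u with sound u. By (b), these trees descend strictly with respect to ≼. This proves (c). **Q.e.d. (Lemma 4.5)**

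### 4.3 The Cost of Deciding Well-Foundedness

**Theorem 4.6.** *Deciding whether <_CP is well-founded on the finite arguments is EXPSPACE-complete for temporal specifications. It is 2EXPTIME-complete for monadic specifications with d ≥ 2. The same holds for minimal arguments.*

**Proof of Theorem 4.6.** *Upper bounds.* As >_CP is transitive and irreflexive, its infinite chains are exactly its infinite cliques. Apply (A2) to the automaton of Lemma 4.1.

For trees, this takes doubly exponential time. For words, run the NL-algorithm and recompute the entries of the automaton whenever they are needed. This takes nondeterministic exponential space, and Savitch's theorem applies.

*Lower bounds.* We use the standard coding of exponentially long tapes by addressed cells.

Fix an alternating Turing machine and an input on which it uses 2^n cells, with n polynomial in the input length. Acceptance is 2EXPTIME-hard [Chandra &al., 1981]. Without universal states it is EXPSPACE-hard.

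We may assume that every non-halting configuration has two numbered successors. The state is stored in the cell under the head. The content of a cell in successor j is then determined by j and the old contents of that cell and its neighbors.

Write a cell as n address bits followed by its content. Write a configuration as the list of its cells in the order of their addresses. A finite accepting computation tree becomes a Γ-tree whose branches have the form

> C₀ σ₀ C₁ σ₁ ⋯ C_l # ⋯ # $.

After an existential configuration, the separator σ has arity 1 and names the chosen successor. After a universal one it has arity 2, and its j-th child starts successor j. Any number of padding letters # may follow the accepting configuration C_l. The end letter $ has arity 0, and all remaining letters have arity 1. Without universal states we can thus take d = 1.

We use three tests of polynomial size.

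1. A single automaton guesses a branch that violates one of the following conditions: the letters follow the above pattern; each configuration starts with address 0ⁿ and ends at its first cell with address 1ⁿ; C₀ carries the initial contents; the separators fit the states; C_l is accepting. A deterministic word automaton of polynomial size checks these conditions.
2. A single automaton guesses two adjacent cells of one configuration, and a bit at which the second address differs from the successor of the first.
3. The last test has n+1 automata. The first checks that exactly two nodes are marked, that they are contents in consecutive configurations on one branch, and that the second content differs from the one prescribed by the first and its neighbors. The j-th of the other automata checks that the two marked cells agree in address bit j.

The sound trees are exactly the padded accepting computation trees.

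Let u ≼ v mean that every node of v is a node of u. If the machine does not accept, there is no sound tree, so <_CP is well-founded by Lemma 4.5(c). If it accepts, more and more padding gives an infinite descent of sound trees. By Lemma 4.5(a, b), we get an infinite descent of minimal arguments. Both complexity classes are closed under complement. **Q.e.d. (Theorem 4.6)**

### 4.4 The Height in the Temporal Case

**Theorem 4.7.** *The following holds for finite arguments as well as for minimal arguments.*

*(a) If <_CP is well-founded for a temporal specification of size n, then its height is at most ω^ℓ for some ℓ ≤ 2^(2^poly(n)).*

*(b) For every n ≥ 1 there is a temporal specification of size poly(n) for which <_CP is well-founded and has height at least ω^ℓ with ℓ = 2^(2^n).*

*In particular, the supremum of these heights is ω^ω, and it is not attained.*

**Proof of Theorem 4.7.** Part (a) follows from Lemmas 4.1 and 4.2.

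For (b), let C_j be the binary representation of j, written in 2^n addressed cells with the least significant digit first. We make the following words the sound ones:

> #^{k₁} C₀ #^{k₂} C₁ ⋯ #^{k_ℓ} C_{ℓ−1} $, where k₁, …, k_ℓ ∈ ℕ.

The three tests above need only small changes. The first now checks this pattern and the first and last addresses. It also checks that the first list holds only zeros, and that the word ends right after the first list holding only ones. The second test is unchanged. The third uses the condition that a digit changes exactly if all earlier digits of its list are 1.

Let ≼ be the lexicographic ordering of words, with # as the greatest letter. It orders the sound words lexicographically by (k₁, …, k_ℓ), that is, in order type ω^ℓ. Lemma 4.5 gives the claim. **Q.e.d. (Theorem 4.7)**

## 5 Well-Foundedness of Poole's Relations P2 and P3

By Lemma 4.1, Poole's relations are recognized by automata as well. Without transitivity, however, chains need not be cliques, and (A2) no longer helps. We show that no other method can take its place.

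### 5.1 Simulating a Relation on Words

Our starting point is the mechanism of Example 5.8 of [WS]. A set that strictly derives a conclusion is no witness for it, but still counts as a simplified activation set.

We use three *goals* g_i, with *colors* i taken modulo 3. A marker m_i strictly derives g_{i−1}. Sets containing m_i can therefore compare the colors i and i+1 without disturbing comparisons with the third color.

In this section, "H activates X" means that H is a simplified activation set for X. We write cl(M) for 𝔗(M ∪ Π^G).

**Example 5.1 (Embedding an Automatic Relation).** Let Γ be an alphabet containing $. Let D be the set of words that end with $ and contain no other $. Let R ⊆ D×D be recognized by an automaton, and read u R v as "u is below v".

Take a deterministic automaton with initial state q₀, transition function δ, and three sets of final states F_D, F_=, F_R. With these it accepts, respectively,

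> {ε⊗u | u ∈ D}, {u⊗u | u ∈ D}, {v⊗u | v R u}.

The *private* atoms of color i are on^i, the atoms U^i_a(k), the *probes* P^i_a(k), the *state atoms* S^i_q(k), and the *keys* K^i_q(k). The other atoms are t, r, b, e, y, z, m_i, g_i and V_a(k). Put

> Π^F := { t, r, b, e },
> Δ := { z ← e, U^i_a(x) ← t }.

The general rules are the following, where conjuncts for □ are omitted.

- (G1) N ⇐ z for every atom N other than t, r, b, e, z.
- (G2) on^i ⇐ U^i_a(x).
- (G3) S^i_{δ(q₀,c,a)}(0) ⇐ r ∧ V_c(0) ∧ U^i_a(0) for a ≠ □, and
  S^i_{δ(q,c,a)}(s(x)) ⇐ r ∧ S^i_q(x) ∧ V_c(s(x)) ∧ U^i_a(s(x)).
- (G4) S^i_q(x) ⇐ on^i ∧ K^i_q(x).
- (G5) g_i ⇐ m_{i+1}, and g_i ⇐ N for every private atom N of a color other than i.
- (G6) g_i ⇐ U^i_a(x) ∧ P^i_a(x).
- (G7) g_i ⇐ b ∧ S^i_q(x) and g_i ⇐ m_{i−1} ∧ y ∧ S^i_q(x), for q ∈ F_D.
- (G8) g_i ⇐ m_i ∧ S^i_q(x), for q ∈ F_=.
- (G9) g_i ⇐ m_{i−1} ∧ S^i_q(x), for q ∈ F_R.

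In (G1) and (G5), one rule per predicate and head suffices, so the specification is finite and temporal. We have 𝔗(Π) = {t, r, b, e}. By (G1), 𝔗(Π ∪ Δ) contains all ground atoms. Probes and keys serve only to control the unintended arguments.

Define U^i(u) and V(u) as in §4.2. Let X^i_u be the pair with conclusion g_i whose rules are the instances with heads in U^i(u).

Inspection of the rules gives the following criterion.

**(★)** *Let H contain neither z nor a private atom, and let B be a set of U-atoms of color i. Then g_i ∈ cl(H ∪ B) holds exactly if g_i ∈ H, or m_{i+1} ∈ H, or r ∈ H and there is a u ∈ D with U^i(u) ⊆ B such that one of the following holds:*

- *b ∈ H;*
- *m_i ∈ H and V(u) ⊆ H;*
- *m_{i−1} ∈ H and y ∈ H;*
- *m_{i−1} ∈ H and V(v) ⊆ H for some v with v R u.*

Indeed, no key, no probe and no private atom of another color is derivable here. State atoms thus come only from runs of the automaton by (G3).

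**Lemma 5.2.** *Every X^i_u with u ∈ D is a minimal argument. If u R v, then X^i_u is properly more specific than X^{i+1}_v, for both P2 and P3.*

**Proof of Lemma 5.2.** The first claim is (★) for H = Π^F. No goal is in 𝔗(Π), so P2 and P3 agree on these arguments.

Let H be a witness for X^i_u. Then t ∈ H. Moreover, H contains none of z, g_i, m_{i+1}, and no private atom of a color other than i.

If H contains m_{i−1} or a private atom of color i, then (G5) derives g_{i+1}. Otherwise (★) shows that r ∈ H, and that b ∈ H or {m_i} ∪ V(u) ⊆ H. In both cases H activates X^{i+1}_v, by (★) for color i+1.

The converse comparison fails, because {t, r, y, m_i} is a witness for X^{i+1}_v that does not activate X^i_u. **Q.e.d. (Lemma 5.2)**

### 5.2 No Unintended Descents

**Lemma 5.3.** *If R is well-founded, then <_P2 and <_P3 are well-founded on all finite arguments of Example 5.1.*

**Proof of Lemma 5.3.** Suppose that X₀ > X₁ > ⋯ for one of the two relations, with X_n = (A_n, L_n).

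An argument for one of the four facts has no witness. It is ≲ every argument in both senses, so it does not occur in the chain. On all other arguments, P2 and P3 agree. So we have, for all n:

- (I) Every witness for X_{n+1} activates X_n.
- (II) Some witness H_n for X_n does not activate X_{n+1}.

Let B_n be the set of U-atoms among the heads in A_n.

*Step 1: We may assume that all conclusions are state atoms or goals.*

The set {e} activates X_n exactly if A_n contains z ← e, and it is then a witness. By (I), after dropping finitely many members, this rule is in all A_n or in none. In the first case e ∉ H_n, by (II). In the second case we can delete e from H_n.

So assume e ∉ H_n. As H_n is a witness, we get z ∉ H_n and t ∈ H_n. A set H with t ∈ H and e ∉ H activates X_n exactly if L_n ∈ cl(H ∪ B_n). From now on we consider only such sets.

By (II), L_{n+1} ∉ cl(B_{n+1}). After dropping one more member, each L_n therefore lies in cl(H_n ∪ B_n), but neither in cl(H_n) nor in cl(B_n).

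Atoms other than state atoms and goals are derived by the single-premise rules (G1) and (G2) alone, so they cannot behave like this. Hence L_n is a state atom or a goal, of some color i_n.

If L_n is a goal, then B_n is non-empty, and by (G5) it contains only atoms of color i_n. If L_n is a state atom, then U-atoms of other colors are useless for deriving it. In both cases, B_n contains an atom of color i_n.

*Step 2: All conclusions are goals.*

Suppose that L_n is a state atom. We claim that L_{n+1} = L_n.

- If L_{n+1} = g_i, pick some U^i_a(k) ∈ B_{n+1}. Then {t, P^i_a(k)} is a witness for X_{n+1}. It contains neither r nor a key, so it yields no state atom with B_n. This contradicts (I).
- If L_{n+1} = S^i_q(k), then {t, K^i_q(k)} is a witness for X_{n+1}. The only state atom it can yield with B_n is S^i_q(k). So L_n = L_{n+1} by (I).

Thus the conclusion is one fixed atom S^i_q(k) from n on. For equal conclusions, (I) and (II) say that the families of activating sets decrease strictly.

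But on^i follows from each of these B_n. Apart from that, only the atoms of B_n at the positions 0, …, k matter for deriving S^i_q(k). So there are only finitely many such families, a contradiction.

*Step 3: The color changes infinitely often.*

Let D_n be the finite set of those u ∈ D with U^{i_n}(u) ⊆ B_n.

If i_{n+1} = i_n = i, apply (I) to the witnesses {t, P^i_a(k)} for U^i_a(k) ∈ B_{n+1}. This gives B_{n+1} ⊆ B_n, and hence D_{n+1} ⊆ D_n. The first inclusion is proper by (II). As the B_n are finite, the color must change infinitely often.

If i_{n+1} ≠ i_n, then H_n contains no private atom at all. By (G5), it contains none of a color other than i_n, as it is a witness for X_n. It contains none of a color other than i_{n+1}, as it does not activate X_{n+1}. So (★) applies to H_n and gives D_n ≠ ∅.

Together with the inclusions between the changes of color, this shows that all D_n are non-empty.

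*Step 4: Each change of color descends in R.*

Let i := i_{n+1} differ from i_n. Since D_{n+1} ≠ ∅, the set {t, r, y, m_{i−1}} is a witness for X_{n+1}. By (★), it would not activate X_n if i_n were i−1. So i_n = i+1.

For each u ∈ D_{n+1}, the set {t, r, m_i} ∪ V(u) is a witness for X_{n+1}, and so it activates X_n. The only u′ ∈ D with V(u′) ⊆ V(u) is u itself. Hence (★) gives some v ∈ D_n with u R v.

Thus the greatest R-rank in D_n never increases, and it drops at each of the infinitely many changes of color. This is impossible. **Q.e.d. (Lemma 5.3)**

### 5.3 The Resulting Complexity and Heights

**Theorem 5.4.** *Let < be <_P2 or <_P3, taken on the finite or on the minimal arguments of a monadic specification.*

*(a) Well-foundedness of < is Π¹₁-complete.*

*(b) If < is well-founded, its height is a computable ordinal. These heights are unbounded below ω₁^CK.*

*The lower bounds hold already for temporal specifications without negation in which 𝔗(Π) has four elements.*

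**Proof of Theorem 5.4.** By Lemma 4.1, < is uniformly decidable. So its well-foundedness is a Π¹₁-statement, and its height is computable if it exists.

For the lower bounds, let ≺ be a computable linear ordering of ℕ. Following the idea of [Khoussainov & Minnes, 2009, Theorem 1.2], we stretch it into an automatic relation R. We use a clock where they use reversible machines.

A word has four tracks and is followed by $. Three tracks hold unary numbers: a current number j, a candidate j′, and a clock. The fourth holds a configuration of a machine that reads the first two tracks and decides whether j′ ≺ j. The words directly below a given word are obtained as follows.

- If its configuration is accepting, make j′ the current number, choose any new candidate and any clock value, and restart the machine.
- Otherwise, if the clock is positive and the machine can move, make one move and decrement the clock.

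A finite automaton recognizes both kinds of step.

In an infinite descent, the clock forces infinitely many restarts. All computations after the first restart are genuine, so the current numbers then descend in ≺. Conversely, every step down in ≺ can be simulated by choosing a large enough clock value. Hence R is well-founded exactly if ≺ is, and its height is then at least the order type of ≺.

Now form Example 5.1 for R. By Lemmas 5.2 and 5.3, < is well-founded exactly if R is. In that case, Lemma 5.2 and induction show that the rank of X^i_u is at least the R-rank of u. Additional, unused function symbols change nothing in these proofs. **Q.e.d. (Theorem 5.4)**

For every specification of Example 5.1, <_CP is well-founded by Corollary 5.14 of [WS]. The hypothesis that settles the question for CP thus leaves it Π¹₁-complete for P2 and P3.

## 6 Conclusion

The correction of Poole's specificity in [WS] was motivated by intuition and by transitivity. Its authors claimed only a small computational gain. On the finite arguments of monadic specifications, the gain for well-foundedness is large. For CP, an algorithm decides whether every non-empty set of arguments has a member to which no other member is preferred. For P2 and P3, no sound and effectively axiomatized theory proves all true statements of this form.

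We have not treated infinite arguments or Poole's original version P1, and our height bounds for CP concern temporal specifications only. Since even the decidable cases are expensive, a useful next step would be to find syntactic conditions on the rules that guarantee well-foundedness of CP for infinite strict theories.

## References

[Bergsträßer &al., 2022] P. Bergsträßer, M. Ganardi, A. W. Lin, G. Zetzsche. Ramsey quantifiers over automatic structures: complexity and applications to verification. *LICS 2022*. arXiv:2205.09015.

[Chandra &al., 1981] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28.

[Chomicki & Imieliński, 1993] J. Chomicki, T. Imieliński. Finite representation of infinite query answers. *ACM Trans. Database Systems* 18.

[Delhommé, 2004] C. Delhommé. Automaticité des ordinaux et des graphes homogènes. *C. R. Math. Acad. Sci. Paris* 339.

[Khoussainov & Minnes, 2009] B. Khoussainov, M. Minnes. Model-theoretic complexity of automatic structures. *Ann. Pure Appl. Logic* 161. Numbering as in arXiv:0809.3425.

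[Poole, 1985] D. Poole. On the comparison of theories: preferring the most specific explanation. *IJCAI 1985*.

[Rogers, 1967] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

[Šebelík & Štěpánek, 1982] J. Šebelík, P. Štěpánek. Horn clause programs for recursive functions. In K. L. Clark, S.-Å. Tärnlund (eds.), *Logic Programming*. Academic Press.

[Simari & Loui, 1992] G. R. Simari, R. P. Loui. A mathematical treatment of defeasible reasoning and its implementation. *Artificial Intelligence* 53.

[Stolzenburg &al., 2003] F. Stolzenburg, A. J. García, C. I. Chesñevar, G. R. Simari. Computing generalized specificity. *J. Applied Non-Classical Logics* 13.

[To & Libkin, 2008] A. W. To, L. Libkin. Recurrent reachability analysis in regular model checking. *LPAR 2008*.

[Vardi, 1998] M. Y. Vardi. Reasoning about the past with two-way automata. *ICALP 1998*.

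[Wirth & Stolzenburg, 2013] = [WS] C.-P. Wirth, F. Stolzenburg. *David Poole's Specificity Revised*. SEKI Report SR-2013-01. arXiv:1308.4943.

[Wirth & Stolzenburg, 2016] C.-P. Wirth, F. Stolzenburg. A series of revisions of David Poole's specificity. *Ann. Math. Artif. Intell.* 78.
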